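# Degraded Control Without Fault Diagnosis for Multirotors Subject to Rotor Wear and Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degraded control strategy of Du, Quan and Cai rescues a hexacopter by giving up yaw and reallocating lift, once the failed rotor is known. This paper asks whether that knowledge is needed. We study their hover model for an arbitrary layout of parallel rotors whose efficiencies are unknown and nonincreasing in time. One fixed proportional-derivative controller, with a clipped transposed allocation and a yaw limiter, is shown to stop the vertical, roll and pitch motion from every initial state whenever the degraded system remains controllable. With a large enough yaw limit, the remaining yaw torque is the least that any controller can achieve. The offsets are bounded uniformly over these faults, and an integrator removes them if the equilibrium command is unique. Among trimmed nonsingular allocations, only the transposed ones tolerate slight wear for all gains. For the standard hexacopter with one failed rotor, a suitable tuning regulates altitude, roll and pitch with no residual yaw torque if each rotor can lift more than 1/4 of the weight, in place of 5/18. A high-gain result is also proved for the nonlinear rigid body with yaw damping, starting from hover.

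## Nomenclature

| Symbol | Meaning |
|---|---|
| $y,\ v$ | errors in height (positive upward), roll and pitch; their rates |
| $\psi,\ r$ | yaw angle and yaw rate |
| $T,L,M,N$ | thrust and roll, pitch and yaw torques |
| $m_a,\ g,\ J_x,J_y,J_z$ | mass, gravity, moments of inertia |
| $f_i,\ K,\ \eta_i$ | lift command, maximum lift and efficiency of rotor $i$ |
| $H,\ P$ | healthy effectiveness matrix, allocation matrix |
| $F_c,\ N_c,\ N_m$ | thrust/torque command, its yaw component, the yaw limit |
| $d,\ k_\mu$ | arm length and torque-to-lift ratio of the hexacopter |

A bar denotes the first three channels: thrust, roll and pitch.

## I. Introduction

A multirotor that loses a rotor can often stay in the air if it gives up its heading. Du, Quan and Cai [1] analyzed this for the standard PNPNPN hexacopter, using Brammer's theory of positive controllability [2]. They showed that the hover model is uncontrollable after one failure, and proposed a Degraded Control Strategy (DCS) in two steps: switch off the yaw loop, and replace the allocation by the pseudo-inverse for the surviving rotors. Under that allocation, the degraded system is controllable exactly when $K>\frac5{18}m_ag$. A controllability test for general layouts and partial wear followed in [3].

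Both steps of the DCS use the result of a fault diagnosis, as do the reallocation methods of [4], [5]. Some methods avoid diagnosis. The adaptive allocation of Tohidi *et al.* [6] has a closed-loop proof, but it keeps the actuators out of saturation and requires the efficiencies to exceed a threshold. Closest in aim is the passive controller of Ke *et al.* [7], which has flown a quadcopter with up to three failed rotors. Its guarantee is ultimate boundedness, with saturation treated as part of an estimated disturbance. As far as we know, no controller without diagnosis has been shown to cover exactly the faults that pass the degraded test of [1] while leaving the least possible spin.

This paper shows that the healthy hexacopter's own pseudo-inverse does so, provided that the rotor commands are clipped and the yaw command has a standard anti-windup limiter. The contributions are:

1. a global convergence theorem for the hover model, valid for all positive gains and every nonincreasing fault history whose limit leaves the degraded system controllable;
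2. a finite yaw limit, independent of the fault, beyond which the residual yaw torque is minimal;
3. a characterization of the trimmed nonsingular allocations that tolerate slight wear for all gains;
4. a high-gain version for the damped nonlinear rigid body starting from hover.

Several tools are borrowed. Lyapunov functions made of a kinetic energy and an integral of the saturation appear in Tyan and Bernstein [8]. The limiter is the classical automatic-reset scheme [9], and the decreasing integral gain follows the idea of [10]. The finiteness of the yaw limit is related to the exact regularization of linear programs [11].

## II. Problem Formulation

### A. Multirotor Model

Let $H=[b_1\ \cdots\ b_n]\in\mathbb R^{4\times n}$ have rank 4 and first row $[1\ \cdots\ 1]$. The hover model of [1], [3], with a yaw damping term $c$, is

$$\dot y=v,\qquad \bar J\dot v=\bar u,\qquad \dot\psi=r,\qquad J_z\dot r=N-c(r),\tag{1}$$

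$$u=(\bar u,N)=H_\eta f-G,\qquad H_\eta=H\operatorname{diag}(\eta),\qquad f\in[0,K]^n,\tag{2}$$

where $\bar J=\operatorname{diag}(m_a,J_x,J_y)$ and $G=[m_ag\ 0\ 0\ 0]^T$.

Two cases are considered. In the *undamped* case, $c\equiv0$. In the *damped* case, $c$ is a locally Lipschitz increasing bijection of $\mathbb R$ with $c(0)=0$. An example is the quadratic damping $c(r)=K_{ND}\,r|r|$ of [1, Remark 4].

A *fault history* is a function $\eta:[0,\infty)\to[0,1]^n$ with nonincreasing components. It may combine gradual wear with sudden failures. Its limit is denoted by $\eta^\infty$.

### B. Control Constraint

For constant $\eta$, the attainable set is

$$\mathcal U^0_\eta=\{H_\eta f-G: f\in[0,K]^n\}.$$

Its projection on the first three channels is $\bar{\mathcal U}^0_\eta$. We call $\eta$ *recoverable* if $0\in\operatorname{int}\bar{\mathcal U}^0_\eta$, and *fully controllable* if $0\in\operatorname{int}\mathcal U^0_\eta$. These are the controllability conditions for the degraded system [1, Theorem 4] and for the full undamped system [3, Lemma 1 and Theorem 2]. For recoverable $\eta$, the yaw torques compatible with level hover form the compact interval

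$$I_\eta=\{N:(0,N)\in\mathcal U^0_\eta\}.$$

Let $\sigma$ clip each component to $[0,K]$. We use the allocation $f=\sigma(PF_c)$ with a fixed matrix $P$, whose rows are denoted by $P_i$. We call $P$ *transposed* if

$$P=\operatorname{diag}(w)H^T\Gamma,\qquad w_i>0,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_4),\quad\gamma_j>0.\tag{3}$$

Every layout has such allocations. The pseudo-inverse $H^\dagger$ is one of them when $HH^T$ is diagonal.

An unclipped allocation attains only a subset of $\mathcal U^0_\eta$ [1, Theorem 1], which is the origin of the constant $5/18$. Clipping removes this loss for all faults at once.

**Theorem 1.** If $P$ is transposed, then $\{H_\eta\sigma(PF)-G:F\in\mathbb R^4\}=\mathcal U^0_\eta$ for every $\eta\in[0,1]^n$.

*Proof.* The inclusion $\subseteq$ is clear. Given $u\in\mathcal U^0_\eta$, minimize $\sum_i\eta_if_i^2/(2w_i)$ over $f\in[0,K]^n$ subject to $H_\eta f=u+G$. The constraints are linear, so there is a multiplier $\lambda$ such that a minimizer also minimizes $\sum_i\eta_i\big(f_i^2/(2w_i)-f_ib_i^T\lambda\big)$ over the box. Hence $f_i=\sigma(w_ib_i^T\lambda)$ whenever $\eta_i>0$. Take $F=\Gamma^{-1}\lambda$. $\square$

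This is the usual optimality condition for least-norm allocation. What matters here is that $\eta$ cancels from it.

### C. Objective

By Theorem 1, a suitable command exists even though $P$ ignores the fault. The first objective is to show that a fixed feedback finds this command, and gives up yaw only as far as necessary. The second is to determine whether the form (3) is needed.

## III. Degraded Control Without Fault Diagnosis

### A. The Controller

Let $K_p,K_d$ be positive diagonal $3\times3$ matrices, let $k_p,k_d,N_m>0$, and let $\operatorname{sat}$ clip to $[-N_m,N_m]$. The controller is $f=\sigma(PF_c)$ with $F_c=(\bar F_c,N_c)$ and

$$\bar F_c=\bar G+\zeta-K_py-K_dv,\tag{4}$$

$$N_c=\operatorname{sat}(z-k_dr),\qquad \dot z=\frac{k_p}{k_d}(N_c-z),\qquad |z(0)|\le N_m.\tag{5}$$

The term $\zeta$ is an optional integrator with gain $k_I\ge0$:

$$\dot\zeta=-\frac{k_I\chi}{1+\vartheta},\qquad \dot\vartheta=|\chi|^2,\qquad \chi=\frac{K_py}{1+|K_py|},\qquad \zeta(0)=0,\quad\vartheta(0)=0.\tag{6}$$

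For $k_I=0$, (4) is a proportional-derivative (PD) law of the kind used in [1]. Solutions exist for all $t\ge0$ because $u$ is bounded and $rc(r)\ge0$. They satisfy $|z|\le N_m$.

**Remark 1.** Write $z=-k_p(\psi-\psi_c)$. While the limiter is inactive, $\psi_c$ is constant and (5) is a PD heading law. While it is active, $\psi_c$ slips. This replaces the first step of the DCS. The second step is omitted.

### B. Preliminaries

Let $P$ be transposed. Put $S(a)=\int_0^a\sigma\ge0$ and $u(F)=H_\eta\sigma(PF)-G$. The function

$$\Psi_\eta(F)=\sum_{i=1}^n\frac{\eta_i}{w_i}S(P_iF)-G^T\Gamma F\tag{7}$$

is convex in $F$ and nondecreasing in each $\eta_i$. By (3),

$$\nabla\Psi_\eta(F)=\Gamma u(F).\tag{8}$$

Let $\mathcal Z=\{F:|F_4|\le N_m\}$. Call $F$ a *vertex* if $P_iF\in\{0,K\}$ for four linearly independent rows $P_i$. There are finitely many vertices, and we define

$$N_0=\max\{|F_4|:F\text{ is a vertex}\}.\tag{9}$$

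This number depends only on $P$ and $K$.

**Lemma 1.** Let $P$ be transposed and $\eta$ recoverable.

(a) There are $\delta,C>0$ such that $\Psi_{\eta'}(F)\ge\delta|\bar F|-C$ for all $F\in\mathcal Z$ and $\eta'\ge\eta$.

(b) For $|a|\le N_m$, the equation $\bar u(\bar F,a)=0$ has a solution, and all solutions produce the same yaw torque $\nu(a)$. The function $\nu$ is nondecreasing and Lipschitz.

(c) If $N_m\ge N_0$, then $[\nu(-N_m),\nu(N_m)]=I_\eta$.

(d) There is a constant $B$, depending only on $P,K,N_m,G$, such that $|\bar F-\bar G|\le B$ whenever $F\in\mathcal Z$ and $\bar u(F)=0$.

*Proof.* See Appendix A. $\square$

From now on these objects refer to $\eta^\infty$. Put $N^\pm=\nu(\pm N_m)$, and let $N^*$ be the point of $[N^-,N^+]$ nearest to zero. The *equilibrium commands* are the minimizers of $\Psi_{\eta^\infty}$ on $\mathcal Z$. By (8), they form the set

$$\mathcal E=\{F\in\mathcal Z:\ u(F)=(0,N^*),\ \text{and }F_4=-N_m\operatorname{sign}N^*\text{ if }N^*\ne0\}.\tag{10}$$

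### C. Convergence and Optimality

**Theorem 2.** Consider (1), (2), (4)–(6) with a transposed $P$ and any gains as above. For every fault history with recoverable limit, and every initial state of the vehicle, the following hold.

(i) $v\to0$, $\bar u\to0$, $N\to N^*$ and $\operatorname{dist}(F_c,\mathcal E)\to0$. In the damped case, $r\to r^*:=c^{-1}(N^*)$.

(ii) If $N_m\ge N_0$, then $N^*$ is the point of $I_{\eta^\infty}$ nearest to zero. If in addition $\eta^\infty$ is fully controllable, then $r\to0$ and $\psi$ is bounded, with or without damping.

(iii) $\limsup_{t\to\infty}|K_py|\le2B$, where $B$ depends on neither the fault nor the gains. If $k_I>0$ and $\mathcal E$ is a single point, then $y\to0$.

*Proof.* We add kinetic energy terms to (7). The yaw energy is evaluated at the limited rate $(z-N_c)/k_d$ instead of $r$. With this choice, one dissipation identity holds whether or not the limiter is active. See Appendix B for details. $\square$

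The next theorem shows that knowing the fault would neither enlarge the set of faults covered nor reduce the spin in (ii).

**Theorem 3.** Consider (1), (2) with arbitrary measurable inputs $f(t)\in[0,K]^n$.

(i) If $\eta$ is constant and not recoverable, there are initial states from which no input gives $v\to0$.

(ii) Let $\eta^\infty$ be recoverable, and let $N^\circ$ be the point of $I_{\eta^\infty}$ nearest to zero. If $v$ is bounded, then $\limsup|N|\ge|N^\circ|$. In the damped case, also $\limsup|r|\ge|c^{-1}(N^\circ)|$.

*Proof.* (i) There is $a\ne0$ with $a^T\bar u\le0$ on $\bar{\mathcal U}^0_\eta$. Thus $a^T\bar Jv$ is nonincreasing, and cannot tend to zero from a negative value.

(ii) The time average of $u$ approaches the compact convex set $\mathcal U^0_{\eta^\infty}$, and that of $\bar u=\bar J\dot v$ tends to zero. Hence the average of $N$ approaches $I_{\eta^\infty}$. If $r$ is bounded, so does the average of $c(r)=N-J_z\dot r$. Both inequalities follow, the second being trivial for unbounded $r$. $\square$

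**Remark 2.** Theorem 3 concerns the model (1). A spinning vehicle can survive some unrecoverable faults through effects that (1) omits [7], [12]. Such faults are not treated here.

## IV. Necessity of the Allocation and the Nonlinear Model

### A. Which Allocations Work

Let $P\in\mathbb R^{n\times4}$ now be any matrix, with first column $w$. Call $P$ *trimmed and nonsingular* if

$$Hw=[1\ 0\ 0\ 0]^T,\qquad 0<m_ag\,w_i<K\ \text{ for all }i,\qquad \det(HP)\ne0.$$

This includes every right inverse of $H$ whose healthy hover lifts lie in $(0,K)$. Take $c\equiv0$ and $k_I=0$. For constant $\eta$ near $\mathbf 1=(1,\dots,1)$, the closed loop in $(y,v,z,r)$ has a *hover equilibrium* with $F_c=(H_\eta P)^{-1}G$. Neither the clipping nor the limiter is active there.

**Theorem 4.** Let $P$ be trimmed and nonsingular, $c\equiv0$ and $k_I=0$. The following are equivalent.

(i) $P$ is transposed.

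(ii) There is a neighborhood of $\mathbf 1$ in $[0,1]^n$ on which the hover equilibrium is Lyapunov stable for all positive PD gains.

*Proof.* For any other $P$, slight wear couples the thrust channel and a torque channel with opposite signs, or reverses the sign of a channel. The first effect causes the classical flutter instability of circulatory systems. See Appendix C for details. $\square$

**Remark 3.** A right inverse of the form (3) makes $H\operatorname{diag}(w)H^T$ diagonal. For the PPNNPN hexacopter of [4], the first column of $H^\dagger$ is uniform but $HH^T$ is not diagonal. Its pseudo-inverse therefore fails (ii), whereas Theorem 2 applies to that vehicle with $P=\frac16H^T\Gamma$.

### B. The Rigid-Body Model

Write $y=(y_1,\phi,\theta)$ and $v=(\dot y_1,p,q)$, and replace (1) by

$$\begin{aligned}
m_a\ddot y_1&=T\cos\phi\cos\theta-m_ag, & J_x\dot p&=(J_y-J_z)qr+L,\\
\dot\phi&=p+(q\sin\phi+r\cos\phi)\tan\theta, & J_y\dot q&=(J_z-J_x)pr+M,\\
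\dot\theta&=q\cos\phi-r\sin\phi, & J_z\dot r&=(J_x-J_y)pq+N-c(r),
\end{aligned}\tag{11}$$

where $(T,L,M,N)=H_\eta f$.

**Theorem 5.** Consider (11) in the damped case, with a transposed $P$, $k_I=0$, and gains $\kappa K_p,\kappa K_d$ in (4). Let $\eta^\infty$ be recoverable and $\varepsilon>0$. There are $C,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$ and every fault history with limit $\eta^\infty$, the solution starting from $y=v=0$, $r=z=0$ satisfies

$$\sup_{t\ge0}\,(|y|+|v|)\le C/\kappa,\qquad \limsup_{t\to\infty}|r-r^*|\le\varepsilon.$$

*Proof.* See Appendix D. $\square$

## V. Application to the PNPNPN Hexacopter

For the hexacopter of [1],

$$H=\begin{bmatrix}1&1&1&1&1&1\\0&-\frac{\sqrt3}2d&-\frac{\sqrt3}2d&0&\frac{\sqrt3}2d&\frac{\sqrt3}2d\\ d&\frac d2&-\frac d2&-d&-\frac d2&\frac d2\\-k_\mu&k_\mu&-k_\mu&k_\mu&-k_\mu&k_\mu\end{bmatrix}.$$

Since $HH^T=\operatorname{diag}(6,3d^2,3d^2,6k_\mu^2)$, the healthy pseudo-inverse is transposed.

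**Corollary 1.** Consider the model (1), (2) of this hexacopter under (4)–(6), with $P=H^\dagger$.

(i) $N_0=4k_\mu K$. Thus any limit $N_m\ge4k_\mu K$ gives the least residual yaw torque for every recoverable fault.

(ii) The failure of one rotor, with the others healthy, is recoverable if and only if $K>\frac14m_ag$. In that case take $N_m=\frac12k_\mu m_ag$ and $k_I>0$. Whichever rotor fails, $y$, $v$ and $N$ tend to zero from every initial state. In the damped case, $r\to0$ as well.

*Proof.* See Appendix E. $\square$

With the tuning in (ii), parts (i) and (iii) of Theorem 2 still apply to every other recoverable fault. The threshold $\frac14m_ag$ itself is elementary. The content of (ii) is that one fixed controller attains it for all six failures.

The table compares the two strategies after one failure, using the data of [1]: $m_ag=15.04$ N, $k_\mu=0.1$ and $K_{ND}=0.2$. The entries are calculated from the model (1). No simulation or flight test is reported here.

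| | DCS of [1] | Corollary 1(ii) |
|---|---|---|
| Failed rotor must be known | yes | no |
| $K$ must exceed | $\frac5{18}m_ag=4.18$ N | $\frac14m_ag=3.76$ N |
| Steady yaw torque (magnitude) | $\frac13k_\mu m_ag=0.50$ N·m | 0 |
| Steady yaw rate (magnitude) | 1.58 rad/s | 0 |

## VI. Conclusions

In the hover model with nonincreasing efficiencies, controllability of the degraded system is enough for one fixed controller to stop the vertical, roll and pitch motion. With a yaw limit of at least $N_0$, the same controller leaves the least possible yaw torque. The transposed form of the allocation makes this possible, and it is necessary in the sense of Theorem 4.

The results have limits. Zero offset is proved only for a unique equilibrium command, and the original heading may be lost. The rigid-body theorem needs high gain and starts from hover. Horizontal position, rotor lag and measurement noise are not modeled, and the last two will bound the usable gains in practice.

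## VII. Appendix

### A. Proof of Lemma 1

(a) We have $S(a)\ge K\max(a,0)-K^2/2$ and $P_iF=w_ib_i^T\Gamma F$. Therefore

$$\Psi_{\eta'}(F)\ge\Psi_\eta(F)\ge\max_{u\in\mathcal U^0_\eta}u^T\Gamma F-\sum_i\frac{K^2}{2w_i}.$$

The set $\bar{\mathcal U}^0_\eta$ contains a ball about zero, and the yaw term of $u^T\Gamma F$ is bounded on $\mathcal Z$. This gives (a).

(b) By (a), $\Psi_\eta(\cdot,a)$ has a minimizer, and by (8) it solves $\bar u=0$. For two commands $F,F'$ with clipped lifts $f,f'$,

$$\begin{aligned}(F-F')^T\Gamma\big(u(F)-u(F')\big)&=\sum_i\frac{\eta_i}{w_i}(P_iF-P_iF')(f_i-f_i')\\&\ge\sum_i\frac{\eta_i}{w_i}(f_i-f_i')^2\ge c_0|u(F)-u(F')|^2\end{aligned}\tag{12}$$

for some $c_0>0$. The first inequality holds because $\sigma$ is nondecreasing and 1-Lipschitz. The second is the Cauchy–Schwarz inequality. If $\bar u(F)=\bar u(F')=0$, then (12) reads

$$\gamma_4(F_4-F_4')(N-N')\ge c_0(N-N')^2,$$

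which proves (b).

(c) Assign to each $i$ one of the intervals $(-\infty,0]$, $[0,K]$, $[K,\infty)$. The commands for which every $P_iF$ lies in its assigned interval form a closed polyhedron, called a *cell*. Finitely many cells cover $\mathbb R^4$. Since $P$ has rank 4, a cell contains no line. Each nonempty cell is therefore the convex hull of some vertices plus its recession cone.

A recession direction $e$ satisfies $P_ie\le0$, $P_ie=0$ or $P_ie\ge0$, according to the assigned interval. Hence, for $F$ in the cell, $f=\sigma(PF)$ is constant along the ray $F+te$, $t\ge0$. Moreover, $(P_ie)(f_i-f_i')\ge0$ for every $f'\in[0,K]^n$. Multiplying by $\eta_i/w_i$ and summing gives

$$e^T\Gamma\big(u(F)-u'\big)\ge0\qquad\text{for all }u'\in\mathcal U^0_\eta.\tag{13}$$

Now let $\bar u(F)=0$ and $F_4=N_m\ge N_0$. Then $F$ is a limit of points whose fourth component exceeds $N_0$, so some cell contains both $F$ and such a point. By (9), that cell has a recession direction with $e_4>0$. Taking $u'=(0,N')$ in (13) gives $\nu(N_m)\ge N'$ for all $N'\in I_\eta$. As $\nu(N_m)\in I_\eta$, it is the maximum. The minimum is treated in the same way.

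(d) Let $F\in\mathcal Z$ satisfy $\bar u(F)=0$, and intersect a cell containing $F$ with $\mathcal Z$. If the intersection were unbounded, it would have a recession direction $e\ne0$ with $e_4=0$. Along $F+te$ we would have $\bar u=0$, so $\Psi_\eta$ would be constant by (8). This contradicts (a). Thus $F$ lies in one of finitely many bounded polyhedra, which depend only on $P$, $K$ and $N_m$. $\square$

### B. Proof of Theorem 2

*Step 1: Dissipation.* Define

$$\rho=\frac{z-N_c}{k_d},\qquad Q(\rho)=\tfrac12k_pJ_z\rho^2+k_d\int_0^\rho c\ \ge0.$$

Then $|\rho|\le2N_m/k_d$, $\dot z=-k_p\rho$ and $\dot N_c=-k_p\rho-k_d\dot\rho$. From (5),

$$r>\rho\ \Rightarrow\ N_c=-N_m,\qquad r<\rho\ \Rightarrow\ N_c=N_m.\tag{14}$$

We claim that, almost everywhere,

$$N\dot N_c+\frac{d}{dt}Q(\rho)=-k_dJ_z\dot\rho^2-k_p\rho\,c(\rho).\tag{15}$$

At almost every time with $\rho=r$ we have $\dot\rho=\dot r$, and so $N=J_z\dot\rho+c(\rho)$. The left side of (15) is then

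$$-(J_z\dot\rho+c(\rho))(k_p\rho+k_d\dot\rho)+(k_pJ_z\rho+k_dc(\rho))\dot\rho,$$

which equals the right side. On the open set of times with $\rho\ne r$, (14) gives $\dot N_c=0$ and hence $k_d\dot\rho=-k_p\rho$. The left side is then $(k_pJ_z\rho+k_dc(\rho))\dot\rho$, which again equals the right side.

Now set

$$V=\Psi_{\eta(t)}(F_c)+\tfrac12v^T\bar\Gamma K_p\bar Jv+\gamma_4Q(\rho).\tag{16}$$

For constant $\eta$, equations (4), (8) and (15) give $\dot V=-D+\bar u^T\bar\Gamma\dot\zeta$, where

$$D=\bar u^T\bar\Gamma K_d\bar J^{-1}\bar u+\gamma_4\big(k_dJ_z\dot\rho^2+k_p\rho\,c(\rho)\big).$$

A fault history adds the Stieltjes term $\sum_iw_i^{-1}S(P_iF_c)\,d\eta_i$ to $dV$, and this term is nonpositive. By (6),

$$\int_0^\infty|\dot\zeta|^2=k_I^2\int_0^\infty\frac{\dot\vartheta}{(1+\vartheta)^2}\le k_I^2.$$

Young's inequality now gives $V(t)+\frac12\int_0^tD\le V(0)+Ck_I^2$ for some constant $C$. By Lemma 1(a), $F_c$ and $v$ are bounded, and $\bar u,\dot\rho\in L^2$.

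*Step 2: The first three channels.* The command $F_c$ is Lipschitz in time. For $\bar F_c$ this follows from Step 1. For $N_c$, it follows because $N_c$ varies only while $r$ equals the bounded quantity $\rho$.

The actual input $u(t)$ differs by $o(1)$ from the Lipschitz function $H_{\eta^\infty}\sigma(PF_c(t))-G$. If $\bar u$ did not tend to zero, it would stay away from zero on infinitely many disjoint intervals of a fixed length. This contradicts $\bar u\in L^2$. So $\bar u\to0$, and Lemma 1(b), applied to the limit points of $F_c$, gives

$$N(t)-\nu(N_c(t))\to0.\tag{17}$$

We next use an elementary fact. If $x$ is bounded and $\dot x=-a+e$ with $e,\dot a\in L^2$, then $a\to0$. Indeed, integration over $[t,t+\tau]$ gives

$$|a(t)|\le\frac{2\sup|x|}{\tau}+\tau^{-1/2}\|e\|_{L^2(t,\infty)}+\tau^{1/2}\|\dot a\|_{L^2(t,\infty)},\tag{18}$$

and we let first $t$ and then $\tau$ tend to infinity. Taking $x=\bar F_c$, $a=K_pv$ and $e=\dot\zeta-K_d\dot v$ gives $v\to0$. Taking $x=z$ and $a=k_p\rho$ gives $\rho\to0$.

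*Step 3: The yaw channel.* This step uses only the yaw equations, (17) and $\rho\to0$.

Consider the damped case, and fix $\varepsilon>0$. At large times with $r\ge r^*+\varepsilon$, we have $N\le N^*+o(1)$:

- If $N^*<0$, then $N^*=N^+$, and the bound follows from (17).
- If $N^*\ge0$, then $r\ge\varepsilon>\rho$, and (14) and (17) give $N=N^-+o(1)\le N^*+o(1)$.

At such times $J_z\dot r\le c(r^*)-c(r^*+\varepsilon)+o(1)$, which is below a negative constant. Thus $\limsup r\le r^*$, and by symmetry $r\to r^*$. Now $J_z\dot r=\nu(N_c)-N^*+o(1)$, where $\nu(N_c(t))$ is Lipschitz. The convergence of $r$ therefore forces $N\to N^*$.

Consider the undamped case. If $N^*>0$, then $N^-=N^*$, and (17) gives $r\to\infty$. By (14), $N\to N^*$. The case $N^*<0$ is symmetric.

Let $N^*=0$. By (14) and (17), $N^-<0$ implies $\limsup r\le0$, and $N^+>0$ implies $\liminf r\ge0$. Suppose that $\liminf\nu(N_c)<0$. Then $N^-<0$, and for some $\varepsilon>0$ we have $\nu(N_c)\le-\varepsilon$ on arbitrarily late intervals of a fixed length. On these intervals $N_c\ne N_m$, because $N^+\ge0$, and so $r\ge\rho$. Thus $r$ tends to zero uniformly on them, while $J_z\dot r\le-\varepsilon+o(1)$. This is a contradiction. By symmetry, $N\to0$.

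In both cases, if $N^*\ne0$, then $r$ eventually has the sign of $N^*$ and stays away from zero. Hence $N_c=-N_m\operatorname{sign}N^*$ at large times. By (10), every limit point of $F_c$ lies in $\mathcal E$, which proves (i).

The first claim of (ii) is Lemma 1(c). Full controllability then gives $N^-<0<N^+$, so $r\to0$ and $\nu(N_c)\to0$. The limiter is therefore eventually inactive. From then on $z+k_p\psi$ is constant, so $\psi$ is bounded.

*Step 4: Offsets.* By (4), $K_py=\zeta-a(t)$ with $a=\bar F_c-\bar G+K_dv$. Lemma 1(d) gives $\limsup|a|\le B$, which settles the case $k_I=0$.

Let $k_I>0$. Fix a point $a^\circ$, put $\beta=\limsup|a-a^\circ|$, and let $\varepsilon>0$. At large times with $|\zeta-a^\circ|\ge\beta+2\varepsilon$, equation (6) and $\vartheta\le t$ give

$$\frac d{dt}|\zeta-a^\circ|\le-\frac{k_I}{1+t}\cdot\frac{\varepsilon}{1+2\beta+3\varepsilon}.$$

The right side is not integrable. Hence $\limsup|\zeta-a^\circ|\le\beta$ and $\limsup|K_py|\le2\beta$. The choice $a^\circ=0$ gives the bound $2B$. If $\mathcal E$ is a single point, then $a$ converges, and taking $a^\circ$ to be its limit gives $y\to0$. $\square$

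### C. Proof of Theorem 4

(i)$\Rightarrow$(ii). Near the hover equilibrium, $\Psi_\eta$ is quadratic with the positive definite Hessian $\Gamma H\operatorname{diag}(\eta_iw_i)H^T\Gamma$, and $\rho=r$. So (16) has a strict local minimum there in the coordinates $(F_c,v,r)$. It is nonincreasing along solutions, which gives stability.

(ii)$\Rightarrow$(i). Near the equilibrium the closed loop is linear:

$$J\ddot e+A(\mathbf K_d\dot e+\mathbf K_pe)=0,\qquad A=(a_{jk})=H_\eta P.$$

Here $e$ is the deviation of $(y,-z/k_p)$, and $J,\mathbf K_p,\mathbf K_d$ are the $4\times4$ diagonal matrices of inertias and gains. Put $\Lambda=\mathbf K_pJ^{-1}$.

Suppose that $A\Lambda$ has an eigenvalue $\mu\notin[0,\infty)$. For $\mathbf K_d=0$, one of the characteristic roots $\pm\sqrt{-\mu}$ has positive real part. This persists for small positive $\mathbf K_d$, contradicting (ii). Hence the spectrum of $A\Lambda$ lies in $[0,\infty)$ for every positive diagonal $\Lambda$, and by continuity for every nonnegative one. Since $A$ is linear in $\eta$, scaling extends this to a full neighborhood of $\mathbf 1$ in $\mathbb R^n$.

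Taking $\Lambda$ with one nonzero entry shows that the diagonal entries of $A$ are nonnegative. Fix $k\in\{2,3,4\}$, and take $\Lambda_{11}=\lambda>0$, $\Lambda_{kk}=1/\lambda$ and the other entries zero. The eigenvalues are real, so

$$(\lambda a_{11}-a_{kk}/\lambda)^2+4a_{1k}a_{k1}\ge0.$$

The infimum of the square over $\lambda$ is zero. Thus $a_{1k}a_{k1}\ge0$ near $\mathbf 1$, where

$$a_{k1}=\sum_i\eta_iH_{ki}w_i,\qquad a_{1k}=\sum_i\eta_iP_{ik}.$$

The linear form $a_{k1}$ is nonzero, and it vanishes at $\mathbf 1$ because $P$ is trimmed. It changes sign across its zero hyperplane, so $a_{1k}$ vanishes on that hyperplane near $\mathbf 1$. Consequently $a_{1k}=\gamma_ka_{k1}$ with $\gamma_k\ge0$, that is, $P_{ik}=\gamma_kw_iH_{ki}$. Finally, $\gamma_k\ne0$ because $HP$ is invertible. This is (3) with $\gamma_1=1$. $\square$

### D. Proof of Theorem 5

Constants in this proof are independent of $\kappa\ge1$ and of the fault history with limit $\eta^\infty$.

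*Step 1: The vehicle stays near level.* Put $X=|y|+|v|$. As long as $X\le1$, the damping keeps $r$ in a fixed bounded interval, and (11) takes the form

$$\dot y=v+\Delta,\qquad \bar J\dot v=\bar u+O(X),\qquad J_z\dot r=N-c(r)+O(X),$$

with $\Delta=O(X)$. Moreover,

$$y^T\Delta=q\big(\phi\sin\phi\tan\theta+\theta(\cos\phi-1)\big)+r\big(\phi\cos\phi\tan\theta-\theta\sin\phi\big)=O(|y|^3).$$

The variable $\xi=\bar F_c-\bar G=-\kappa(K_py+K_dv)$ satisfies

$$\dot\xi=-\kappa\big(K_d\bar J^{-1}\bar u+O(X)\big).\tag{19}$$

Convexity and Lemma 1(a) give

$$\xi^T\bar\Gamma\bar u\ge\Psi_{\eta(t)}(F_c)-\Psi_{\eta(t)}(\bar G,N_c)\ge\delta|\xi|-C.$$

Hence $W=\frac12\xi^T\bar\Gamma\bar JK_d^{-1}\xi$ satisfies $\dot W\le-\kappa(\delta|\xi|-C-CX|\xi|)$. For a small fixed $X_0\in(0,1]$, it follows that $|\xi|\le C$ as long as $X\le X_0$.

Substitute $v=-K_d^{-1}(K_py+\xi/\kappa)$ into the equation for $y$, with $X_0$ small enough to absorb the cubic term. This gives

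$$\frac d{dt}|y|^2\le-\alpha|y|^2+C|y|/\kappa$$

for some $\alpha>0$. Thus $X\le C/\kappa$ as long as $X\le X_0$. For large $\kappa$ we have $C/\kappa<X_0$, so these bounds hold for all time.

*Step 2: Reduction to the yaw loop.* Consider times so late that $\kappa|\eta(t)-\eta^\infty|\le1$. By (8), (19) and the boundedness of $\dot N_c$,

$$\frac d{dt}\Psi_{\eta^\infty}(F_c)=-\kappa\,\bar u^T\bar\Gamma K_d\bar J^{-1}\bar u+O(1).$$

Since $F_c$ is bounded, $\int_t^{t+\tau}|\bar u|^2\le C(1+\tau)/\kappa$.

Suppose that the claim about $r$ fails. Then there are gains $\kappa_j\to\infty$, solutions, and times $t_j\ge j$ such that $|r(t_j)-r^*|>\varepsilon$ and $\kappa_j|\eta-\eta^\infty|\le1$ on $[t_j-j,\infty)$. Shift $t_j$ to zero. On bounded intervals $\bar u\to0$ in measure. By compactness and Lemma 1(b), $N-\nu(N_c)\to0$ in measure as well.

The functions $(r,z)$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges locally uniformly to a bounded solution, defined on all of $\mathbb R$, of (5) and

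$$J_z\dot r=\nu(N_c)-c(r),\tag{20}$$

with $|r(0)-r^*|\ge\varepsilon$.

*Step 3: No such solution exists.* Put

$$U=\int_0^{N_c}\nu-\min_{|a|\le N_m}\int_0^a\nu+Q(\rho)\ \ge0.$$

Along any solution of (5), (20), identity (15) shows that $U$ is nonincreasing and $\dot\rho\in L^2(0,\infty)$. Then (18) gives $\rho\to0$, and Step 3 of Appendix B gives $U\to0$ as $t\to\infty$.

Translate our bounded solution toward $t=-\infty$. A subsequence of the translates converges to a solution along which $U$ is constant, with value $\sup U$. Hence $\sup U=0$. So $N_c$ always minimizes $\int_0^a\nu$, which means $\nu(N_c)\equiv N^*$. The only solution of $J_z\dot r=N^*-c(r)$ that is bounded on $\mathbb R$ is $r\equiv r^*$. This is a contradiction. $\square$

### E. Proof of Corollary 1

Write $x=PF$, so that $F=Hx$. The range of $P$ consists of the vectors with

$$x_1+x_4=x_2+x_5=x_3+x_6,\tag{21}$$

and $F_4=k_\mu[(x_4-x_1)+(x_2-x_5)+(x_6-x_3)]$.

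(i) By (21), four independent rows of $P$ consist of one opposite pair and one row from each of the other two pairs. Consider a vertex defined by such rows. If the complete pair has the values $0$ and $K$, all three differences in $F_4$ are $\pm K$. If its two values are equal, its difference is zero, and each of the other two differences can be $0$ or $\pm2K$. Hence $N_0=4k_\mu K$.

(ii) By symmetry, let rotor 2 fail. The conditions $L=M=0$ are equivalent to $f_1=f_4+f_5$ and $f_3=f_5+f_6$. They give

$$T=2(f_1+f_3)-f_5\le4K,\qquad N=-3k_\mu f_5.$$

Recoverability therefore requires $K>\frac14m_ag$. Conversely, suppose that this inequality holds. Rotors $1,3,4,6$ can hover with lifts $\frac14m_ag\in(0,K)$, and their columns $\bar b_i$ span $\mathbb R^3$. So the fault is recoverable.

Take $x^\circ=\frac14m_ag\,[1\ 2\ 1\ 1\ 0\ 1]^T$, which satisfies (21). The command $F^\circ=Hx^\circ$ has $u(F^\circ)=0$ and $F^\circ_4=\frac12k_\mu m_ag=N_m$. Hence $N^*=0$ and $F^\circ\in\mathcal E$.

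By (12), every $F\in\mathcal E$ gives the same clipped lifts as $F^\circ$ on the surviving rotors. Thus $x_1=x_3=x_4=x_6=\frac14m_ag$ and $x_5\le0$. By (21), $F_4=N_m-2k_\mu x_5$, and $F_4\le N_m$ forces $x_5=0$. So $\mathcal E=\{F^\circ\}$, and Theorem 2 gives the result. $\square$

The DCS uses $f_5=\frac19m_ag$ at hover [1, Appendix C]. The formula $N=-3k_\mu f_5$ then gives the yaw torque listed in Section V.
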